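# Uncapacitated lot-sizing with nested production time windows and lost sales: the approximation threshold is ln T

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the single item uncapacitated lot-sizing model of Absi, Kedad-Sidhoum and Dauzère-Pérès, which combines production time windows, early production, backlog and lost sales over $T$ periods. Units are interchangeable in this model, and it is solved in $O(T^2)$ when no window is strictly included in another. We ask what happens when windows are nested. Without lost sales, nesting can be removed by preprocessing. With lost sales, we show that the problem is strongly NP-hard, even for stationary costs. For time varying costs and data written in binary, it is NP-hard to approximate within $(1-\varepsilon)\ln T$. We match this bound with a deterministic polynomial algorithm of ratio $\ln T+O(\sqrt{\ln T})$, valid for all nonnegative data. Finally, we solve the problem exactly in polynomial time when producing a unit anywhere in its window costs no more than losing it.

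**Keywords:** Lot-sizing, production time windows, lost sale, complexity, approximation algorithm.

## 1 Problem context and definition

A single item has to be produced over $T$ periods. An order of $d_{rt}$ units, with $r\le t$, brings raw material that is released in period $r$, and is due in period $t$. Units are interchangeable, so the material of one order may be used for another. Any part of an order may be lost, in which case the corresponding material is cancelled as well. Production ahead of the available material (early production) and late delivery (backlog) are penalized.

Production time windows were introduced by Dauzère-Pérès et al. [7]. When units are interchangeable and all demand is served, only the totals released and due in each period matter. The orders can then be replaced by *non-inclusive* ones, in which no two windows satisfy $r<r'\le t'<t$. Wolsey [16] solves this case in $O(T^2)$ and shows that it is a lot-sizing problem with inventory bounds; see also van den Heuvel and Wagelmans [15]. Absi et al. [1] add early production, backlog and lost sales, and keep the $O(T^2)$ bound for non-inclusive windows. Lost sales with given inventory bounds are also polynomially solvable (Hwang et al. [11]). So is the customer specific problem without lost sales, where every order must be produced in its own window (Hwang [10]).

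The formulations of [1] make sense for arbitrary windows. However, a lost sale cancels one release together with one due date, so it matters how the two were paired. This raises a question that, to our knowledge, has not been asked: *is nesting still harmless once orders can be lost?*

It is not. An unprofitable order may be accepted only to lend its material to the orders nested inside it, and choosing such orders is hard. We prove the following.

- The problem is strongly NP-hard, even with stationary costs (Theorem 1).
- With time varying costs and binary data, it is NP-hard to approximate within $(1-\varepsilon)\ln T$ (Theorem 2).
- Every instance can be approximated within $\ln T+O(\sqrt{\ln T})$ in polynomial time (Theorem 3).
- The problem is polynomial if producing anywhere within a window never costs more than losing the sale (Theorem 4).

A related hardness result concerns market selection [14], where a whole vector of demands is accepted or rejected at once. Here each order has a single due period and may be partly lost.

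The closest algorithmic work is that of Inamdar and Varadarajan [12] on covering with $r$ partial requirements. They use knapsack cover inequalities [5], following Bera et al. [3], and treat heavily and lightly covered elements separately. This gives a randomized ratio $O(\beta+\log r)$, where $\beta$ is the rounding ratio for full covering. We follow this outline. The additional work is to recognize a covering problem in the model, to handle divisible demands of any size, and to reach the leading constant 1. For linear covering programs, that constant is known [6].

The notation is that of [1]. Period $t$ has a setup cost $s_t$ and unit costs $p_t$ (production), $h_t$ (holding), $b_t$ (backlog), $e_t$ (early production) and $l_t$ (lost sale). All data are nonnegative integers. We write $D_t=\sum_r d_{rt}$ and $D=\sum_t D_t$. The unit cost of serving period $t$ from period $j$ is

$$c_{jt}=p_j+\sum_{k=j}^{t-1}h_k\quad(j\le t),\qquad c_{jt}=p_j+\sum_{k=t}^{j-1}b_k\quad(j>t).$$

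Section 2 gives two formulations and an example. Section 3 contains the hardness results and Section 4 the algorithms. Section 5 concludes.

## 2 Mathematical formulations

### 2.1 The aggregate formulation

The variables are the setups $Y_t$, productions $X_t$, inventories $I_t$, backlogs $B_t$, early productions $E_t$ and lost sales $L_{rt}$. The model ULS-TW-ELB of [1] is:

$$\text{Minimize }\sum_{t=1}^T\Big(s_tY_t+p_tX_t+h_tI_t+b_tB_t+e_tE_t+l_t\sum_{r\le t}L_{rt}\Big)\tag{1}$$

subject to, for all indices,

$$I_{t-1}-B_{t-1}+X_t+\sum_{r\le t}L_{rt}=D_t+I_t-B_t,\tag{2}$$

$$\sum_{r\le\tau}\Big(X_r+\sum_{t\ge r}L_{rt}\Big)+B_\tau-E_\tau\le\sum_{r\le\tau}\sum_{t\ge r}d_{rt},\tag{3}$$

$$X_t\le DY_t,\qquad 0\le L_{rt}\le d_{rt},\tag{4}$$

$$Y_t\in\{0,1\},\qquad X_t,I_t,B_t,E_t\ge0,\qquad I_0=B_0=I_T=B_T=0.\tag{5}$$

A feasible solution is called a *plan*, and OPT is the optimal value. The model ULS-TW-EL is obtained by setting $B=0$. All our results hold for both models.

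The final conditions in (5) are not restrictive. A final inventory is never useful, and a final backlog can be allowed by appending a period with zero costs.

Let

$$W_\tau=\sum_{r\le\tau<t}(d_{rt}-L_{rt})$$

be the accepted quantity that is released but not yet due at the end of period $\tau$.

**Lemma 1.** *(i) Given (2), Constraint (3) is equivalent to*

$$I_\tau\le W_\tau+E_\tau.\tag{6}$$

*(ii) Given (2), (4) and (5), if $I_\tau B_\tau=0$ then the term $B_\tau$ can be deleted from (3).*

*(iii) For fixed $Y$, an optimal plan with integer values can be computed in polynomial time.*

*Proof.* Summing (2) gives $\sum_{r\le\tau}X_r=I_\tau-B_\tau+\sum_{r\le t\le\tau}(d_{rt}-L_{rt})$. Substituting in (3) proves (i).

Without $B_\tau$, Constraint (3) reads $I_\tau-B_\tau\le W_\tau+E_\tau$. The right-hand side is nonnegative, which proves (ii).

For (iii), $I_\tau$ and $B_\tau$ can always be lowered together until one of them vanishes, so we may delete $B_\tau$ from (3). Let $J_\tau\ge 0$ be the slack of the resulting constraint, with $J_0=E_0=0$. Then

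$$J_\tau-E_\tau=J_{\tau-1}-E_{\tau-1}+\sum_t d_{\tau t}-X_\tau-\sum_tL_{\tau t}.$$

These equations and (2) are the conservation equations of a minimum cost flow problem with integer data. ☐

Constraint (6) is the inventory bound of [15, 16], except that the bound now depends on which orders are accepted.

### 2.2 Illustrative example

Consider ULS-TW-EL with $d_{14}=2$, $d_{22}=1$, $p=0$ and the costs of Table 1.

| Periods | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $s_t$ | 0 | 100 | 10 | 100 |
| $h_t$ | 0 | 1 | 3 | 0 |
| $e_t$ | 99 | 99 | 1 | 1 |
| $l_t$ | 100 | 100 | 2 | 2 |

*Table 1: An example with two nested windows*

An integer plan of cost below 99 produces $d_{22}$ in period 1 with $E_1=0$. By (6), it borrows a unit of material from $d_{14}$, and at least one unit of $d_{14}$ is then produced in period 3. The other unit is best lost. Hence $\mathrm{OPT}=10+3+2=15$.

Serving $d_{14}$ entirely costs at least 16, and losing it entirely costs at least 99. The all-or-nothing property of [1, Theorem 1] therefore does not extend to nested windows.

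The usual conversion gives the non-inclusive orders $d_{12}=d_{14}=d_{24}=1$. Their optimal cost is 4, obtained by producing $d_{12}$ and losing the rest. Thus the conversion does not preserve the optimal value.

### 2.3 A covering formulation

Let $x_{jt}$ be the quantity produced in period $j$ for period $t$. For ULS-TW-EL, the pairs with $j>t$ are omitted throughout.

A *supply* is a nonnegative vector $(y,x,L,E)$ such that $y$ is binary, $x_{jt}=0$ when $y_j=0$, $L\le d$ and $E_0=0$. Its cost is

$$\sum_js_jy_j+\sum_{j,t}c_{jt}x_{jt}+\sum_{r\le t}l_tL_{rt}+\sum_{\tau=1}^{T-1}e_\tau E_\tau.\tag{7}$$

For $0\le\tau<T$, let

$$Q_t(\tau)=\sum_{j>\tau}x_{jt}+\sum_{r>\tau}L_{rt},\qquad N_\tau=\sum_{r>\tau}\sum_td_{rt}.$$

The supply *covers* $\tau$ if

$$E_\tau+\sum_t\min\{D_t,Q_t(\tau)\}\ge N_\tau.\tag{8}$$

A supply may provide a unit several times, and adding to it never destroys (8).

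**Lemma 2.** *Some supply of cost at most OPT covers every $\tau$ and satisfies $x_{jt}\le D_ty_j$ and $E_\tau\le D$. Conversely, a supply that covers every $\tau$ can be turned in polynomial time into a plan of no larger cost.*

*Proof.* First suppose that $Q_t(0)=D_t$ for all $t$, and put $X_j=\sum_tx_{jt}$. Productions and lost sales then add up to $D$. Subtracting both sides of (3), without $B_\tau$, from $D$ gives exactly (8).

Take an optimal plan with $I_\tau B_\tau=0$ and $E_\tau\le D$ for all $\tau$. Assign its production to the accepted demand in first-in first-out order. This gives $x$ with $Q_t(0)=D_t$ and

$$I_\tau=\sum_{j\le\tau<t}x_{jt},\qquad B_\tau=\sum_{t\le\tau<j}x_{jt}.$$

The first claim follows.

Conversely, (8) for $\tau=0$ gives $Q_t(0)\ge D_t$ for all $t$. For each $t$, reduce the entries $x_{jt}$ and $L_{jt}$ in increasing order of $j$ until $Q_t(0)=D_t$. No value $\min\{D_t,Q_t(\tau)\}$ changes. Put $Y=y$, $X_j=\sum_tx_{jt}$ and $E_T=0$, and define $I$ and $B$ by (2) with $I_\tau B_\tau=0$. This is a plan by Lemma 1(ii). The two sums displayed above are upper bounds on $I_\tau$ and $B_\tau$, so its cost is at most (7). ☐

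## 3 Complexity properties

Both reductions satisfy the assumption $l_t>e_t>p_t$ of [1]. They also have $p=0$, so there is no speculative motive for holding inventory.

### 3.1 Stationary costs

In the unsplittable flow problem on a path, edges $1,\dots,n$ have capacities. Each task $k=1,\dots,m$ has an interval of edges $[\alpha_k,\beta_k]$, a size $\mu_k$ and a weight $w_k$. Finding a maximum weight set of tasks that respects the capacities is strongly NP-hard (Bonsma et al. [4]).

Let $\eta_i\ge0$ be the overload of edge $i$ when all tasks are selected. For a set $A$ of tasks, let

$$\nu_i(A)=\sum_{k\in A:\ \alpha_k\le i\le\beta_k}\mu_k.$$

By passing to the rejected tasks, it is strongly NP-hard to decide, for a given integer $K\ge 0$, whether some $A$ has $w(A)\le K$ and $\nu_i(A)\ge\eta_i$ for all $i$.

**Theorem 1.** *With arbitrary windows, ULS-TW-EL and ULS-TW-ELB are strongly NP-hard, even if all costs are stationary with $p=0$, $h=e=1$ and $l=2$.*

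*Proof.* Put

$$M=2K+1,\qquad F=M\Big(\sum_k\mu_k+\sum_i\eta_i\Big)+\sum_kw_k,\qquad s=2F,$$

$$Z_0=(n+m)s+M\sum_i\eta_i-2\sum_kw_k,\qquad Z=Z_0+2K.$$

If backlog is allowed, let $b=Z+1$.

Edge $i$ receives a block of two periods $a_i$ and $a_i+1$, and these blocks appear in the order of the edges. Task $k$ receives a block of one period $t_k$, placed after the block of edge $\beta_k$ and before the next edge block. Consecutive blocks are separated by $Z+1$ idle periods. The orders are

$$d_{a_i,a_i}=F,\qquad d_{a_i+1,a_i+1}=M\eta_i,\qquad d_{a_{\alpha_k},t_k}=M\mu_k,\qquad d_{t_k,t_k}=F-w_k-M\mu_k.$$

The horizon and all numbers are polynomially bounded. We show that a suitable $A$ exists if and only if $\mathrm{OPT}\le Z$.

Given $A$, produce $F+M\eta_i$ in each period $a_i$. Produce $D_{t_k}=F-w_k$ in period $t_k$ if $k\in A$, and lose this demand otherwise. Then $I_{a_i}=M\eta_i\le M\nu_i(A)=W_{a_i}$, and all other inventories are zero. So (6) holds with $E=0$, and the cost is $Z_0+2w(A)\le Z$.

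Conversely, take an integer plan of cost at most $Z$. It has no backlog. Move any production in an idle period to the first period of the next block. This only lowers inventories and does not increase the number of setups. The inventory is now a constant integer along each idle stretch, hence zero. So no inventory enters or leaves a block.

Let $A=\{k:Y_{t_k}=1\}$. The block of a task $k\in A$ costs at least $s$. For $k\notin A$, all demand due in $t_k$ is lost, at cost $s-2w_k$. In particular, $W_{a_i}\le M\nu_i(A)$.

Now consider the block of edge $i$. If $a_i$ has no setup, its own demand is lost at cost $s$. Since $s\ge2M\eta_i$, the block costs at least $s+2M\eta_i$ unless its only setup is in $a_i$. In that last case, with $I=I_{a_i}\le M\eta_i$, it costs at least

$$s+I+(I-M\nu_i(A))^++2(M\eta_i-I)=s+2M\eta_i-\min\{I,M\nu_i(A)\}.$$

In every case the block costs at least $s+M\eta_i+M(\eta_i-\nu_i(A))^+$. Summing over all blocks gives

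$$2w(A)+M\sum_i(\eta_i-\nu_i(A))^+\le2K.$$

Since $M>2K$, the set $A$ is as required. ☐

### 3.2 Time varying costs

Dinur and Steurer [8, Corollary 1.5] prove that, for every $\varepsilon>0$, it is NP-hard to approximate set cover within $(1-\varepsilon)\ln N$, where $N$ is the size of the instance.

**Theorem 2.** *For every $\varepsilon>0$, it is NP-hard to approximate ULS-TW-EL or ULS-TW-ELB within $(1-\varepsilon)\ln T$ when windows are arbitrary, costs may vary over time and data are written in binary.*

*Proof.* Let $S_1,\dots,S_m$ be sets with union $\{1,\dots,n\}$. Put $T=2n+m$ and $\mu_i=(m+1)^{i-1}$. The orders are

$$d_{2i,2i}=\mu_i\quad(1\le i\le n),\qquad d_{2i-1,\,2n+k}=\mu_i\quad(i\in S_k).$$

Let $F=2DT$ and $\Omega=mF$. We take $p=0$, $b=\Omega$ and the costs of Table 2.

| Period | $s_t$ | $h_t$ | $e_t$ | $l_t$ |
|---|---|---|---|---|
| $2i-1$, $i\le n$ | 0 | 0 | $\Omega$ | $\Omega+1$ |
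| $2i$, $i\le n$ | $\Omega$ | $\Omega$ | $\Omega$ | $\Omega+1$ |
| $2n+k$, $k\le m$ | $F$ | $\Omega$ | 1 | 2 |

*Table 2: Costs in the reduction from set cover*

Let $A$ be a cover. Produce $\mu_i$ in each period $2i-1$. Produce $D_{2n+k}$ in period $2n+k$ if $k\in A$, and lose it otherwise. Every element $i$ lies in a chosen set, so $W_{2i-1}\ge\mu_i=I_{2i-1}$. This is a plan with $E=0$, of cost at most $F|A|+2D\le(1+1/T)F|A|$.

Conversely, from a plan of cost $Z$ we obtain a cover of size at most $Z/F$. If $Z\ge\Omega$, take all the sets. Otherwise, make the plan integer by Lemma 1(iii), and let $A=\{k:Y_{2n+k}=1\}$. Then $|A|\le Z/F$, and every variable with cost coefficient at least $\Omega$ is zero.

It follows that $I_{2i-1}=\mu_i$, and so $W_{2i-1}\ge\mu_i$ by (6). Moreover, all demand due in period $2n+k$ is lost when $k\notin A$. If $A$ did not cover $i$, only the orders of elements $i'<i$ could contribute to $W_{2i-1}$. This would give

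$$W_{2i-1}\le m\sum_{i'<i}\mu_{i'}=\mu_i-1,$$

a contradiction. Hence $A$ is a cover.

Since $T\le3N$, a ratio $(1-\varepsilon)\ln T$ for lot-sizing gives a ratio $(1-\varepsilon)\ln N+O(1)$ for set cover. This is at most $(1-\varepsilon/2)\ln N$ for large $N$. ☐

## 4 Algorithms

### 4.1 Valid inequalities

Fix $\tau\in\{0,\dots,T-1\}$, a set $\Lambda$ of windows $(r,t)$ and a set $U$ of periods. Define

$$u_t(\tau)=D_t-\sum_{r>\tau,\ (r,t)\in\Lambda}d_{rt},\qquad \ell_t(\tau)=\sum_{r>\tau,\ (r,t)\notin\Lambda}L_{rt},\qquad \rho_\tau=N_\tau-D+\sum_{t\in U}u_t(\tau).$$

The constant $\rho_\tau$ is what remains to be covered in (8) if the orders of $\Lambda$ are lost and every $t\notin U$ contributes its full demand $D_t$. We omit $\tau$ when it is fixed. The following inequalities are of knapsack cover type [5].

**Lemma 3.** *If $\rho>0$, every supply that covers $\tau$ satisfies*

$$E_\tau+\sum_{t\in U}\ell_t+\sum_{j>\tau}\min\Big\{\rho y_j,\ \sum_{t\in U}\min\{x_{jt},u_ty_j\}\Big\}\ge\rho.\tag{9}$$

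*Proof.* We have $Q_t(\tau)\le D_t-u_t+\ell_t+\sum_{j>\tau}x_{jt}$, and therefore

$$\min\{D_t,Q_t(\tau)\}\le D_t-u_t+\ell_t+\sum_{j>\tau}\min\{x_{jt},u_ty_j\}.$$

Use this bound in (8) for $t\in U$, and the bound $D_t$ for $t\notin U$. This gives (9) without the truncation at $\rho y_j$. If the truncation reduces a term, then $y_j=1$ and that term alone equals $\rho$. ☐

### 4.2 Approximating the general problem

Assume $T\ge2$, and let $1/\theta=\max\{4,\lceil\sqrt{\log_2T}\rceil\}$. For an integer $C>0$, let $P_C$ be the set of nonnegative vectors $(y,x,L,E)$ of cost (7) at most $C$ that satisfy

$$y_j\le1,\qquad x_{jt}\le D_ty_j,\qquad L\le d,\qquad E_0=0,\qquad E_\tau\le D.$$

Fix a point of $P_C$, and put $\Lambda=\{(r,t):L_{rt}>\theta d_{rt}\}$. For each period $t$, let $\tau_t$ be the largest $\tau\in\{0,\dots,T-1\}$ such that

$$\sum_{j>\tau}\min\{x_{jt},u_t(\tau)y_j\}\ge\theta u_t(\tau),\tag{10}$$

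with $\tau_t=-1$ if there is none. Put $U_\tau=\{t:\tau_t<\tau\}$. For $t\in U_\tau$, Inequality (10) fails, and in particular $u_t(\tau)>0$.

From now on $\rho_\tau$ is computed with $\Lambda$ and $U_\tau$. The point is *admissible* if it satisfies (9), for these sets, at every $\tau$ with $\rho_\tau>0$. An index $\tau$ is *critical* if

$$E_\tau+\sum_{t\in U_\tau}\ell_t(\tau)<\theta\rho_\tau.$$

Algorithm 1 rounds an admissible point to a supply $(y',x',L',E')$.

> **Algorithm 1** (rounding an admissible point)
>
> 1. Set $y'=0$, $x'=0$, $L'_{rt}=\min\{d_{rt},L_{rt}/\theta\}$ and $E'=E/\theta$.
> 2. For each $t$ with $\tau_t\ge0$ and $u_t(\tau_t)>0$, open a period $j>\tau_t$ and add $u_t(\tau_t)$ to $x'_{jt}$ (Lemma 4).
> 3. Add setups and production (Lemma 5) until every critical $\tau$ satisfies (11) below.

$$\sum_{t\in U_\tau}\min\Big\{u_t(\tau),\sum_{j>\tau}x'_{jt}\Big\}\ge\rho_\tau.\tag{11}$$

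Step 2 uses the filtering technique of Lin and Vitter [13] and a result of Asinowski et al. [2, Theorem 3.1 and Corollary 4.1]: *a finite set of points in the plane can be colored with $k$ colors, in polynomial time, so that every bottomless rectangle $[a,a']\times(-\infty,a'']$ containing at least $3k-2$ points contains all $k$ colors.*

**Lemma 4.** *Steps 1 and 2 can be performed in polynomial time at total cost at most $32C/\theta$.*

*Proof.* Consider a period $t$ of Step 2. Put $u=u_t(\tau_t)$ and $z_j=\min\{x_{jt}/u,y_j\}$ for $j>\tau_t$. By (10), $\sum_jz_j\ge\theta$. Let $\gamma_t=(2/\theta)\sum_jc_{jt}z_j$. By Markov's inequality, the periods with $c_{jt}>\gamma_t$ have $z$-weight at most $\theta/2$. Hence one of the sets

$$\{j:\tau_t<j\le t,\ c_{jt}\le\gamma_t\},\qquad\{j:j>\max(\tau_t,t),\ c_{jt}\le\gamma_t\}$$

has $y$-weight at least $\theta/4$. Call it $R_t$.

A set of the first kind is cut out by a bottomless rectangle from the points $(j,\ p_j-\sum_{k<j}h_k)$. The same holds for the second kind with the points $(j,\ p_j+\sum_{k<j}b_k)$.

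Treat the two point sets separately. Replace point $j$ by $\lfloor16Ty_j/\theta\rfloor$ slightly perturbed copies, and color the copies with $T$ colors. Each $R_t$ contains at least $4T-T=3T$ copies, and so contains every color. Open the periods that have a copy in the color class of least total setup cost. This costs at most $(16/\theta)\sum_js_jy_j$ for each of the two point sets.

Every $R_t$ now contains an open period. Producing $u$ units there for $t$ costs at most $u\gamma_t\le(2/\theta)\sum_jc_{jt}x_{jt}$. Finally, Step 1 multiplies the last two sums of (7) by at most $1/\theta$. Each part of (7) is thus charged at most $32/\theta$ times. ☐

Step 3 is a greedy procedure guided by a potential, in the spirit of Young [17]. Its key property is that the average progress on an unfinished index stays close to $\rho_\tau$, however little remains to be covered. This makes the bound independent of the size of the demands.

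**Lemma 5.** *Step 3 can be performed in polynomial time at cost at most $\kappa C(1+\ln(T/\theta))$, where $\kappa=(1+\theta)/(1-3\theta)$.*

*Proof.* We consider only periods $j$ with $y_j>0$. To *buy lot $j$* is to open period $j$ and add $a_{jt}=x_{jt}/y_j$ to $x'_{jt}$ for all $t$. A lot may be bought repeatedly. We charge it the price

$$\pi_j=s_j+\sum_tc_{jt}a_{jt}+\theta C/T,$$

which exceeds its cost. Note that $\sum_jy_j\pi_j\le(1+\theta)C$.

*Progress on one index.* Fix a critical $\tau$, and let $t$ range over $U_\tau$. Put $g_{jt}=0$ for $j\le\tau$. For $j>\tau$, choose by proportional scaling numbers $0\le g_{jt}\le\min\{a_{jt},u_t\}$ with

$$\sum_tg_{jt}=\min\Big\{\rho,\sum_t\min\{a_{jt},u_t\}\Big\}.$$

The failure of (10) gives the first inequality below. Inequality (9) and criticality give the second:

$$\sum_jy_jg_{jt}\le\theta u_t,\qquad\sum_t\sum_jy_jg_{jt}\ge(1-\theta)\rho.\tag{12}$$

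For this $\tau$, keep counters $v_t$, initially zero. Buying lot $j$ replaces $v_t$ by $\min\{u_t,v_t+g_{jt}\}$. Let $V=\sum_tv_t$, and call $\tau$ *finished* once $V\ge\rho$. A finished index satisfies (11).

Let $\rho\delta_j$ be the increase of $V$ that lot $j$ would cause, so that $0\le\delta_j\le1$. Since $g_{jt}\le u_t$, we have $\min\{g_{jt},u_t-v_t\}\ge g_{jt}(1-v_t/u_t)$. As long as $\tau$ is unfinished, (12) therefore gives

$$\rho\sum_jy_j\delta_j\ge\sum_t\Big(1-\frac{v_t}{u_t}\Big)\sum_jy_jg_{jt}\ge(1-\theta)\rho-\theta V\ge(1-2\theta)\rho.\tag{13}$$

*The potential.* Give each critical $\tau$ a weight $\varphi_\tau$, initially 1. When lot $j$ is bought, multiply $\varphi_\tau$ by $1-(1-\theta)\delta_j$, where $\delta_j$ is the current value for $\tau$. Set $\varphi_\tau$ to zero when $\tau$ is finished.

By convexity, $1-(1-\theta)\delta\ge\theta^\delta$ for $\delta\in[0,1]$. So an unfinished index has $\varphi_\tau\ge\theta^{V/\rho}>\theta$.

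Let $\Phi=\sum_\tau\varphi_\tau$, and let $\Delta_j$ be the decrease of $\Phi$ that lot $j$ would cause. By (13),

$$\sum_jy_j\Delta_j\ge(1-\theta)(1-2\theta)\Phi\ge(1-3\theta)\Phi.$$

While $\Phi>0$, buy a lot that maximizes $\Delta_j/\pi_j$. By averaging, this lot satisfies $\pi_j\le\kappa C\Delta_j/\Phi$.

*The total price.* For the last purchase, $\Delta_j/\Phi=1$. For every other purchase, $\Delta_j/\Phi\le\ln\Phi-\ln(\Phi-\Delta_j)$. We have $\Phi\le T$ at the start and $\Phi>\theta$ before the last purchase. The total price is thus at most $\kappa C(1+\ln(T/\theta))$.

Each price is at least $\theta C/T$, so the number of purchases is polynomial in $T$. All numbers involved are rationals of polynomial length. ☐

**Theorem 3.** *With arbitrary windows and nonnegative integer data, ULS-TW-EL and ULS-TW-ELB can be approximated in deterministic polynomial time within*

$$\lambda=\frac{32}{\theta}+\frac{1+\theta}{1-3\theta}\Big(1+\ln\frac T\theta\Big)=\ln T+O(\sqrt{\ln T}).$$

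*Proof.* We first check that the output of Algorithm 1 covers every $\tau$. Write $Q'_t$ for its values of $Q_t$. Step 1 gives

$$\sum_{r>\tau}L'_{rt}=D_t-u_t(\tau)+\ell_t(\tau)/\theta\le D_t.\tag{14}$$

With Step 2, this gives $Q'_t(\tau_t)\ge D_t$ whenever $\tau_t\ge0$. As $Q'_t$ is nonincreasing in $\tau$, every $t\notin U_\tau$ contributes $D_t$ to (8). Using (14) for $t\in U_\tau$, the left-hand side of (8) is at least

$$N_\tau-\rho_\tau+\frac1\theta\Big(E_\tau+\sum_{t\in U_\tau}\ell_t(\tau)\Big).$$

So $\tau$ is covered if it is not critical.

If $\tau$ is critical, each $t\in U_\tau$ contributes at least $D_t-u_t+\min\{u_t,\sum_{j>\tau}x'_{jt}\}$, and (11) shows that $\tau$ is covered. By Lemmas 2, 4 and 5, an admissible point of $P_C$ thus yields a plan of cost at most $\lambda C$.

To find an admissible point, we use the ellipsoid method [9] as in [5]. Let $P^*_C$ be the set of points of $P_C$ that satisfy (9) for all $\tau$, $\Lambda$ and $U$ with $\rho>0$. The left-hand side of (9) is a minimum of finitely many linear forms with integer coefficients of polynomial length. Hence $P^*_C$ is a polytope. By Lemmas 2 and 3, it is nonempty when $C\ge\mathrm{OPT}$.

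At each point queried by the method, test the constraints of $P_C$, and then the at most $T$ inequalities that define admissibility. If all tests succeed, stop and round. Otherwise, a failed test gives a violated linear inequality valid for $P^*_C$; for (9), take the terms that attain the minima. In polynomial time, we obtain either a plan of cost at most $\lambda C$, or the conclusion that $P^*_C$ is empty and so $\mathrm{OPT}>C$.

The case $\mathrm{OPT}=0$ is settled by opening all free setups and applying Lemma 1(iii). Otherwise, we bisect over the integers between 0 and $\sum_tl_tD_t$, the cost of losing everything. This gives an integer $C$ with $\mathrm{OPT}>C-1$, together with a plan of cost at most $\lambda C$. Since OPT is an integer, $C\le\mathrm{OPT}$. ☐

### 4.3 Solving the problem when production within the windows is profitable

Both reductions use orders that are cheaper to lose than to produce in some periods of their windows. We now assume that there are no such orders:

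$$c_{jt}\le l_t\quad\text{whenever }d_{rt}>0\text{ and }r\le j\le t.\tag{15}$$

For stationary costs, this reads $l\ge p+h(t-r)$ for every order. Sales may still be lost in order to save setups.

**Lemma 6.** *Under (15), every plan can be modified, without changing its setups or increasing its cost, so that $L_{rt}=0$ whenever $[r,t]$ contains a setup.*

*Proof.* Produce the lost quantity $\delta=L_{rt}$ in a setup period $j\in[r,t]$. Then $I_\tau$ increases by $\delta$ for $j\le\tau<t$, while $W_\tau$ increases by $\delta$ for $r\le\tau<t$. So (6) is preserved, and the cost changes by $\delta(c_{jt}-l_t)\le0$. ☐

For $0\le i<j\le T+1$, we describe the interval between consecutive setups $i$ and $j$ by a linear program $\mathrm{LP}(i,j)$. All data of periods 0 and $T+1$ are zero. The variables are

- $I_\tau,B_\tau,E_\tau\in[0,D]$ for $i\le\tau<j$;
- $L_{rt}\in[0,d_{rt}]$ for $i<r\le t<j$, all other lost sales being zero.

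The constraints are (2) for $i<t<j$, (6) for $i\le\tau<j$, and the initial or final conditions of (5) when $i=0$ or $j=T+1$. The objective is

$$s_i+p_i(D_i+I_i-B_i)-p_j(I_{j-1}-B_{j-1})+\sum_{\tau=i}^{j-1}(h_\tau I_\tau+b_\tau B_\tau+e_\tau E_\tau)+\sum_{i<r\le t<j}l_tL_{rt}.$$

This program is feasible and bounded. Fix one optimal solution, and let $f(i,j)$ be its value. In this solution, let $f^+(i,j)=I_i-B_i$ and $f^-(i,j)=I_{j-1}-B_{j-1}$. Define $G(0,k)=f(0,k)$ and, for $1\le j<k\le T+1$,

$$G(j,k)=f(j,k)+\min\{G(i,j):\ 0\le i<j,\ f^-(i,j)\le D_j+f^+(j,k)\},\tag{16}$$

where an empty minimum is $+\infty$.

**Theorem 4.** *Under (15), with arbitrary windows, $\mathrm{OPT}=\min_jG(j,T+1)$. An optimal plan is found by solving $O(T^2)$ linear programs of polynomial size and performing $O(T^3)$ further operations.*

*Proof.* Take setups $i_1<\dots<i_q$, and put $i_0=0$ and $i_{q+1}=T+1$. Choose a feasible point of each $\mathrm{LP}(i_k,i_{k+1})$. These programs share no variable, and the lost sales of one interval do not affect $W_\tau$ in another. At each setup $j$, put

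$$X_j=D_j+(I_j-B_j)-(I_{j-1}-B_{j-1}).$$

The result is a plan exactly when all these $X_j$ are nonnegative, and its cost is then the sum of the objectives. Recursion (16) minimizes over the plans built in this way from the fixed optimal solutions. Hence $\min_jG(j,T+1)\ge\mathrm{OPT}$.

Conversely, take an optimal plan with as few setups as possible. By Lemma 6, and after lowering $I$, $B$ and $E$ where possible, it is built from feasible points of these programs. Move all the points simultaneously, along straight lines, towards the fixed optimal solutions. The sum of the objectives does not increase.

Suppose that some $X_j$ is negative at the end. Then at some moment all productions are nonnegative and one setup has zero production. Removing that setup gives an optimal plan with fewer setups, a contradiction. So the fixed solutions form an optimal plan, which is found by backtracking in (16). ☐

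## 5 Conclusion

With interchangeable units, nested windows and lost sales are each easy to handle alone. Together they make uncapacitated single item lot-sizing strongly NP-hard. For general data, the best ratio achievable in polynomial time is $(1+o(1))\ln T$, unless P = NP. The difficulty comes from orders that are accepted at a loss for the sake of their raw material, and it disappears under condition (15).

The reduction of Theorem 2 uses exponentially large demands and time varying costs. For polynomially bounded demands, or for stationary costs, we have proved only strong NP-hardness and the general upper bound. Whether a constant ratio can be achieved in these two cases is left open.
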